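# The Query Complexity of Planning and Learning under Linear Realizability of Optimal Values is $2^{(1+o(1))d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-horizon Markov decision processes (MDPs) under the sole assumption that the optimal value function is linear in $d$ features. This problem is known to be exponentially hard in the worst case. We determine the base of the exponential: it is exactly two.

We give an algorithm that, under linear $q^\star$ and without a simulator, finds a $\delta$-optimal policy in $\tilde O(2^d d^7V^2/\delta^2)$ episodes, where $V$ bounds the return. It yields a local planner for linear $v^\star$ with query cost $2^dA\,\mathrm{poly}(d,H,1/\delta)$ up to logarithms, where $A$ is the number of actions and $H$ the horizon. Conversely, for every $\varepsilon>0$, we show that $2^{(1-\varepsilon)d}/\delta^2$ queries are necessary under either assumption. This holds with $O(d)$ actions, horizon $O(d^3)$, deterministic transitions and unrestricted simulator access.

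The upper bound rests on a new covering lemma for depth regions, related to Hadwiger's covering problem. The lower bound rests on a deformation of the hypercube built from expanders.

## 1 Introduction

Suppose that the optimal value function of a large MDP is a linear combination of $d$ given features. Only $d$ numbers are then unknown, and one would like to know how many interactions are needed to act well.

Weisz et al. (2021a) showed that when $v^\star$ is linear, their planner TensorPlan needs $\mathrm{poly}((dH/\delta)^A)$ simulator queries. This is polynomial for fixed $A$. For larger action sets, the published fixed-horizon bounds are far apart.

- **Upper bounds.** Trying every parameter in a net costs $(BH/\delta)^{O(d)}$ episodes, where $B$ bounds the norm of the parameter. For linear $q^\star$, least-squares value iteration costs $\tilde O(H^5d^{H+1}/\delta^2)$ queries (Weisz et al., 2021b).
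- **Lower bounds.** For linear $q^\star$ and exponentially many actions, the bound of Weisz et al. (2021b) is of order at most $e^{d/128}<1.01^d$. For polynomially many actions, under either assumption, Weisz et al. (2022) prove $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$.

This paper answers the following question.

> *At exactly what rate does the cost of acting near-optimally grow with the number of features, when nothing but realizability is assumed?*

The rate is $2^{(1+o(1))d}$ (Corollary 4.4). It applies once $A$, $H$ and $B$ exceed fixed polynomials in $d$, and as long as they and $1/\delta$ are subexponential. It is the same for linear $v^\star$ and linear $q^\star$, and for local and global simulator access. For linear $q^\star$ it is also the same with no simulator at all. Up to subexponential factors, the worst case is as hard as an unstructured bandit with $2^d$ arms.

Obtaining the exact base requires a new idea on each side. For the upper bound, we reduce learning to covering a set of candidate parameters by smaller copies of its convex hull. The hull changes as candidates are eliminated, so the covering must tolerate adversarial deletions. We show that this tolerance costs only a polynomial factor over $2^d$.

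For the lower bound, the natural candidate is the hypercube, which gives base two in infinite-horizon problems (Weisz et al., 2021a). With a polynomial horizon it leaks its secret one bit at a time. We remove the leak while giving up an arbitrarily small fraction of the dimensions.

Section 2 gives definitions. Sections 3 and 4 state the lower and upper bounds and explain the arguments. Section 5 covers related work, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean, and $\mathbb B$ is the closed unit ball.

An MDP has horizon $H$, action set $[A]$, and random rewards in $[0,1]$. Each state belongs to one stage $h\in[H]$, and transitions lead to the next stage. After stage $H$ the process enters a terminal state with zero value and zero features. The functions $v^\pi,q^\pi,v^\star,q^\star$ have their usual meanings. Without an argument, $v^\pi$ and $v^\star$ denote values averaged over the initial state. We let $V\le H$ be a known almost sure bound on the total reward collected from any state onward.

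Put $\mathrm{gap}(s,a)=v^\star(s)-q^\star(s,a)\ge0$. Telescoping the Bellman equations gives, for every policy $\pi$,
$$
\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}(S_h,A_h)=v^\star-v^\pi. \tag{1}
$$

### 2.1 Featurized MDPs

Features lie in the unit ball of $\mathbb R^d$, and $B\ge1$ is known. An MDP is **$v^\star$-realizable** with misspecification $\eta$ if some $\theta^\star\in B\mathbb B$ satisfies $|v^\star(s)-\langle\varphi(s),\theta^\star\rangle|\le\eta$ for all $s$. It is **$q^\star$-realizable** with misspecification $\eta$ if instead $|q^\star(s,a)-\langle\varphi(s,a),\theta^\star\rangle|\le\eta$ for all $s,a$.

Unless stated otherwise, $\eta=0$. As in Weisz et al. (2021a,b, 2022), a single $\theta^\star$ serves all stages.

### 2.2 Planning and online learning

A **planner** is called at each state of an episode and returns an action. It may query a simulator at a pair $(s,a)$ and receive a sampled reward and next state, with the features of that state.

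- With *local access*, it may query only states it has already seen.
- With *global access*, it knows all states and features and may query any of them.

A planner is **$\delta$-sound** for a class if its induced policy is $\delta$-optimal from every initial state of every MDP in the class. Its **query cost** is the worst-case number of queries in an episode.

A **learner** has no simulator. It plays whole episodes, sees the features $\varphi(s,\cdot)$ at visited states, and finally outputs a policy. It is **$(\delta,\zeta)$-correct** if this policy is $\delta$-optimal with probability at least $1-\zeta$.

## 3 A lower bound with base two for polynomial horizons

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds whenever $d\ge C$, $A\ge Cd$, $\min\{H,B\}\ge Cd^3$ and $0<\delta\le1$. Every planner that is $\delta$-sound for $v^\star$-realizable MDPs, or for $q^\star$-realizable MDPs, has query cost at least*
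$$2^{(1-\varepsilon)d}/\delta^2,$$
*even with global access. Every $(\delta,1/4)$-correct learner for $q^\star$-realizable MDPs needs at least this many episodes in the worst case. The hard MDPs have deterministic transitions and $V\le Cd^3$.*

The proof, in Appendix A, is based on the following configuration.

**Proposition 3.2.** *For every $\varepsilon\in(0,1)$ there is $C\ge2$ such that for all $d\ge C$ there exist*

- *a finite set $X\subset C\sqrt d\,\mathbb B\subset\mathbb R^{d-1}$ with $0\in X$ and $|X|\ge2$;*
- *a vector $w^\circ\in\operatorname{span}X$ with $\|w^\circ\|\le C\sqrt d$ and $\langle w^\circ,x\rangle\ge1$ for all $x\in X\setminus\{0\}$;*
- *at most $Cd$ affine functions $\ell_a(x)=\ell_a(0)+\langle g_a,x\rangle$ that map $X$ into $[0,1]$, with $g_a\in\operatorname{span}X$ and $\|g_a\|\le1$,*

*with the following property. For each nonzero $w\in\operatorname{span}X$, all but a $2^{-(1-\varepsilon)d}$ fraction of the points $x\in X$ have an index $a$ with*
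$$\ell_a(x)=0\qquad\text{and}\qquad\langle g_a,w\rangle\ge\|w\|/(Cd).$$

*Proof sketch for Theorem 3.1.* The secret is a point $x\in X$. A state is a vector $w$, and its optimal value is $\langle w,x\rangle$ plus a known constant. Action $a$ loses a multiple of $\ell_a(x)$ and moves $w$ along $-g_a$. Only actions that shorten $w$ are offered, so the final reward says almost nothing about $x$.

For almost every $x$, some offered action loses nothing, and the Bellman equation holds with known rewards. For the few remaining $x$, a bonus reward repairs it. A near-optimal agent must find these bonuses, but each query tests only a $2^{-(1-\varepsilon)d}$ fraction of the secrets. ∎

The hypercube does not satisfy Proposition 3.2. For $w=e_1$, no nonnegative affine function vanishing at a vertex with $x_1=1$ has a gradient positively correlated with $w$. Half of the vertices therefore fail.

We split the coordinates into blocks and shrink each block very slightly, by an amount that depends on several other blocks. We then restrict to a code. After this, failing for a given $w$ leaves only two possible values for almost every block of $x$.

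## 4 A matching upper bound

We first consider learning with state-action features. Let $\pi_\theta$ be the policy that maximizes $\langle\varphi(s,a),\theta\rangle$, with a fixed rule for ties. Run it for $n$ episodes, let $\bar R$ be the average return, and define
$$
f(x)=\frac1n\sum_{i=1}^n\sum_{h=1}^H\max_{a}\big\langle\varphi(S^i_h,a)-\varphi(S^i_h,A^i_h),\,x\big\rangle. \tag{2}
$$
The function $f$ is subadditive, positively homogeneous and $2H$-Lipschitz, and $f(\theta)=0$. By (1), $f(\theta^\star)\approx v^\star-\bar R$.

Given a guess $v$ of $v^\star$, we may therefore discard every candidate $x$ for which $f(x)$ is far from $r=v-\bar R$. Let $\Theta'$ be the set of survivors, and fix
$$\lambda=d/(d+1).$$
On $\theta+\lambda\operatorname{conv}\Theta'$, the function $f$ is at most about $\lambda r$. So unless $r$ is small, this set contains no survivor. The next lemma chooses $\theta$ so that this is possible only if many candidates are discarded. The chosen $\theta$ need not be a candidate.

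**Lemma 4.1 (Covering under deletions).** *Let $\Theta\subset B\mathbb B\subset\mathbb R^d$ be finite and nonempty, let $0<\rho\le B$, and put*
$$J=\big\lceil 2d(d+1)\ln\!\big(3B(d+1)^2/\rho\big)\big\rceil,\qquad p=\frac{2^{-d}}{12J}.$$
*There is $\theta\in\mathbb R^d$ such that every $\Theta'\subseteq\Theta$ with $|\Theta'|\ge(1-p)|\Theta|$ contains a point of*
$$\theta+\lambda(\operatorname{conv}\Theta'+\rho\mathbb B).$$

*Proof sketch.* Let $D$ be the intersection of all the sets $\operatorname{conv}\Theta'+\rho\mathbb B$. This is a thickened Tukey depth region, and it can be much smaller than $\operatorname{conv}\Theta$. We show that the midpoint of a random candidate and a random point well inside $D$ nevertheless lies in $D$ with probability at least $1/2$. To do so, we increase the candidate's weight gradually and bound the probability of leaving $D$ at each step. A second-moment computation then gives a translate of $\lambda D$ containing more than $p|\Theta|$ candidates. The full proof is in Appendix B.1. ∎

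### 4.1 The DepthSearch algorithm

The algorithm maintains a policy of value at least $u$, together with the bound $v^\star\le u+\Delta$. The batch size $n$ is specified in Appendix B.3.

**Algorithm 1 (DepthSearch).**

1. Set $u=0$, $\Delta=V$ and $\theta^+=0$.
2. If $\Delta\le\delta$, output $\pi_{\theta^+}$. Otherwise begin an *epoch* with $\xi=\Delta/(36(d+1))$ and $\rho=\xi/(2H)$.
3. For each guess $v=u+\frac34\Delta+j\xi$, where $j=0,\dots,9(d+1)$, initialize $\Theta\subset B\mathbb B$ to a $\rho$-net of $B\mathbb B$ of size at most $(3B/\rho)^d$. Repeat the following *round* while $\Theta\ne\emptyset$:
   - (a) Choose $\theta$ by Lemma 4.1. Run $\pi_\theta$ for $n$ episodes, and form $\bar R$ and $f$.
   - (b) If $\bar R\ge u+\Delta/2$, set $\theta^+\leftarrow\theta$ and $u\leftarrow u+\Delta/4$, and go to step 4.
   - (c) Otherwise set $\Theta\leftarrow\{x\in\Theta:|f(x)+\bar R-v|\le4\xi\}$.
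4. Set $\Delta\leftarrow3\Delta/4$ and return to step 2.

Since (2) involves only differences between actions, a weaker assumption than $q^\star$-realizability suffices.

**Theorem 4.2.** *Let $0<\delta\le V$ and $\zeta\in(0,1)$. Suppose that for some $\theta^\star\in B\mathbb B$ and some arbitrary, unknown function $b$,*
$$
|q^\star(s,a)-b(s)-\langle\varphi(s,a),\theta^\star\rangle|\le\frac{\delta}{72(d+1)H}\qquad\text{for all }s,a. \tag{3}
$$
*Then DepthSearch is $(\delta,\zeta)$-correct. The number of episodes it uses is always*
$$O\!\left(2^d\,d^7\,\frac{V^2}{\delta^2}\,\ln^3\frac{2dBH}{\delta\zeta}\right).$$

The proof is in Appendix B. Running DepthSearch on simulated episodes with parameters $(\delta/2,\delta/(2H))$ gives a $\delta$-sound local planner for $q^\star$-realizable MDPs.

### 4.2 Planning with state features

With a simulator, one-step lookahead turns state features into approximate state-action features in dimension $d+1$. Appendix C uses this to prove the following.

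**Theorem 4.3.** *Let $0<\delta\le H$. There is a local planner that is $\delta$-sound for $v^\star$-realizable MDPs with misspecification $\eta\le\delta/(288(d+2)H)$ and has query cost*
$$O\!\left(2^d\,A\,d^{10}\,\frac{H^7}{\delta^4}\,\ln^4\frac{2dABH}{\delta}\right).$$

Theorems 3.1, 4.2 and 4.3 together give the main result.

**Corollary 4.4.** *Let $d\to\infty$ with $A\ge d^2$, $\min\{H,B\}\ge d^4$, $\delta\le1$ and $\ln(ABH/\delta)=o(d)$. Each of the following quantities equals $2^{(1+o(1))d}$:*

1. *the minimax query cost of $\delta$-sound planning under $v^\star$-realizability, with local or global access;*
2. *the same quantity under $q^\star$-realizability;*
3. *the minimax number of episodes for $(\delta,1/4)$-correct learning under $q^\star$-realizability.*

For linear $v^\star$, the number of actions in Theorem 3.1 is optimal up to a logarithm. If $A=o(d/\log d)$ and $H,B,1/\delta$ are polynomial in $d$, then TensorPlan uses only $2^{o(d)}$ queries.

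## 5 Related work

**Planning with a simulator.** The closest works are Weisz et al. (2021a,b, 2022), whose bounds appear in Section 1. The first also proves a lower bound of order $2^d/d$ for infinite-horizon problems by hiding a goal at a vertex of a cube. That example is the starting point of our construction. Shrinking values geometrically until reward noise hides them is an idea of Weisz et al. (2021b). Our rule for shortening $w$ is in the style of Blackwell (1956). Kane et al. (2022) prove computational hardness in a regime where few queries suffice.

**Online learning.** Wang et al. (2021) prove an exponential lower bound for linear $q^\star$ even with a constant action gap. Polynomial bounds are known under additional assumptions, including:

- deterministic rewards and transitions (Wen and Van Roy, 2013);
- joint linearity of $q^\star$ and $v^\star$ (Du et al., 2021);
- an action gap together with state revisiting (Li et al., 2021);
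- linearity of every $q^\pi$ (Weisz et al., 2023);
- Bellman completeness (see Fan, 2026).

Identity (1) is a case of the performance difference lemma (Kakade and Langford, 2002). Modeling only the gaps goes back to Murphy (2003).

**Geometry and codes.** Hadwiger's problem asks how many smaller copies of a convex body are needed to cover it. Gorodzha (2026) recently established the optimal exponential rate $2^d$ using an overlap energy, and the last step of our proof of Lemma 4.1 uses that idea. Covering a fixed body does not suffice here, because discarding a few candidates can change the hull. Our passage to the depth region handles this.

The volume bound $2^d$ for antipodal sets is due to Danzer and Grünbaum (1962). Gerencsér and Harangi (2019) construct large acute sets by moving the vertices of a cube inward and lifting them at widely separated scales. Our deformation of a single block follows their idea. To combine blocks with inverse-polynomial margins, we use the null space property of expanders (Berinde et al., 2008) and distance amplification in the manner of Alon et al. (1992).

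## 6 Conclusions and discussion

Under realizability alone, the minimax cost of planning grows as $2^{(1+o(1))d}$. For linear $q^\star$, an online learner attains the same rate, so a simulator does not improve the exponent.

The results have several limits. We bound queries and episodes, but not running time. Our planner competes with $v^\star$ when it is nearly realizable, where TensorPlan competes with every realizable deterministic policy. With a separate parameter for each stage, the lower bound still applies, but the upper bounds apply only with $dH$ in place of $d$. Finally, the constant in Theorem 3.1 grows very quickly with $1/\varepsilon$. It would be interesting to determine the lower-order term in the exponent for polynomial horizons.

## Appendix A. Proof of Theorem 3.1

### A.1 Proof of Proposition 3.2

Fix $\varepsilon\in(0,1/10)$. We prove the proposition with $10\varepsilon$ in place of $\varepsilon$. All constants depend only on $\varepsilon$, and $d$ is sufficiently large. We use two published facts.

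**Fact 1** (existence and null space property of lossless expanders; Berinde et al., 2008; Foucart and Rauhut, 2013, Chapter 13). *There are $\alpha>0$ and $D_0$, depending on $\varepsilon$, such that for all large $m$ some $\Phi\in\{0,1\}^{\lfloor\varepsilon m\rfloor\times m}$, with at most $D_0$ ones per column, satisfies*
$$\Phi z=0,\ \ |S|\le\alpha m\quad\Longrightarrow\quad\sum_{i\in S}|z_i|\le\tfrac12\|z\|_1\qquad(z\in\mathbb R^m,\ S\subseteq[m]).$$

**Fact 2** (Hoffman, 1952). *For each real matrix $M$ there is a constant $C_M$ such that, if $\gamma\ge0$ and all entries of $Mz$ are at least $-\gamma$, then $z$ is within $\ell_1$-distance $C_M\gamma$ of the cone $\{z':Mz'\ge0\}$.*

**The code.** Let $k\ge6/\varepsilon$ be a large constant, and put $m=\lfloor(d-1)/(k+3)\rfloor$. Then $km\ge(1-\varepsilon)d$. Let $Y=\{\pm1\}^k$, fix a bijection $t:Y\to[2^k]$, and put $u(\cdot)=(t(\cdot),t(\cdot)^2)$. For $y\in Y^m$, let $U(y)$ be the $m\times2$ matrix with rows $u(y_b)$.

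Each column of $\Phi U(y)$ consists of $n_0=\lfloor\varepsilon m\rfloor$ nonnegative integers with sum at most $D_04^km$. For $k$ large, the number of such columns is at most
$$\big(e(1+D_04^km/n_0)\big)^{n_0}\le2^{3\varepsilon km}.$$
Hence $\Phi U(y)$ is constant on some set $\mathcal C\subseteq Y^m$ with
$$|\mathcal C|\ge2^{(1-6\varepsilon)km}. \tag{4}$$

**Neighborhoods.** Put $r=\lceil2/(\alpha\varepsilon)\rceil$. There are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_r$ of $[m]$ such that
$$|S|>\alpha m\quad\Longrightarrow\quad\big|\{b:\pi_l(b)\notin S\text{ for all }l\}\big|\le\varepsilon m. \tag{5}$$
Indeed, choose $\pi_1,\dots,\pi_r$ independently and uniformly. For fixed $S,T$ with $|S|>\alpha m$ and $|T|>\varepsilon m$, the probability that every $\pi_l(T)$ avoids $S$ is at most $e^{-\alpha\varepsilon rm}\le e^{-2m}$. There are at most $4^m$ such pairs.

Let $\Sigma=Y^{r+1}$, and define the *label* of block $b$ as $\sigma^b(y)=(y_{\pi_0(b)},\dots,y_{\pi_r(b)})\in\Sigma$. Fix the constants
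$$K=2(2r+k+3)4^k,\qquad c=\frac1{8K^2(r+1)},\qquad z_-=\frac c{2K},\qquad z_+=K\Big(\frac{r+1}\varepsilon+1\Big),$$
$$R=9z_+/z_-,\qquad \gamma'=\tfrac14z_-R^{-2|\Sigma|}.$$
Note that $R\ge9$ and $\gamma'\le c/2\le1/(4K^2)$.

**The deformation.** Assign *heights* to labels by a bijection $\tau:\Sigma\to\{R^{-1},\dots,R^{-|\Sigma|}\}$. Define the injective map
$$\psi(y)=\Big(u(y_b),\ \tau(\sigma^b(y)),\ \big(1-\tau(\sigma^b(y))^2\big)y_b\Big)_{b\in[m]}\in\mathbb R^{(k+3)m}.$$
Fix $y^\circ\in\mathcal C$ and let $X=\{\psi(y)-\psi(y^\circ):y\in\mathcal C\}$, padded with zeros to dimension $d-1$. Its points have norm $O(\sqrt d)$.

The expression $\sum_b(t(y_b)-t(y_b^\circ))^2$ is a linear function of $\psi(y)-\psi(y^\circ)$ with bounded coefficients. It is at least one when $y\ne y^\circ$. Let $w^\circ$ be the projection of its coefficient vector onto $\operatorname{span}X$.

**The affine functions.** Write the three parts of block $b$ of a vector $w$ as $w^u_b\in\mathbb R^2$, $w^\tau_b\in\mathbb R$ and $w^c_b\in\mathbb R^k$. Define its local view
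$$w[b]=(w^u_{\pi_0(b)},\dots,w^u_{\pi_r(b)},w^\tau_b,w^c_b).$$
Then $\psi(y)[b]=P(\sigma^b(y))$, where
$$P(\sigma)=\big(u(\sigma_0),\dots,u(\sigma_r),\ \tau(\sigma),\ (1-\tau(\sigma)^2)\sigma_0\big).$$

The polytope $\operatorname{conv}P(\Sigma)$ does not depend on $d$. Describe it by finitely many affine inequalities $L_i\ge0$. Scale them so that $L_i\le1$ on the polytope and $\|\nabla L_i\|\le(r+1)^{-1/2}$.

For $a=(b,i)$, let $\ell_a$ take the value $L_i(\psi(y)[b])$ at $\psi(y)-\psi(y^\circ)$. Its gradient $g_a\in\operatorname{span}X$ is determined by $\langle g_a,w\rangle=\langle\nabla L_i,w[b]\rangle$ for $w\in\operatorname{span}X$. Thus $\|g_a\|\le1$, and there are $O(d)$ indices $a$.

The cone generated by $P(\Sigma)-P(\sigma)$ is
$$\{z:\langle\nabla L_i,z\rangle\ge0\text{ whenever }L_i(P(\sigma))=0\}.$$
By Fact 2, there is a constant $\gamma>0$ such that, for every $\sigma$, a vector violating each of these inequalities by at most $\gamma$ is within $\ell_1$-distance $\gamma'$ of the cone.

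**Counting the failures.** Fix $w\in\operatorname{span}X$, scaled so that $\|w\|_1=m$. Call $y\in\mathcal C$ *bad* if every $\ell_a$ that vanishes at $\psi(y)-\psi(y^\circ)$ has $\langle g_a,w\rangle<\gamma$. Since $\|w\|\le m\le d$, it suffices to bound the fraction of bad words.

Let $y$ be bad, and write $\sigma^b=\sigma^b(y)$. By the choice of $\gamma$, for every $b$,
$$-w[b]=\sum_{\sigma\ne\sigma^b}\nu_{b\sigma}\big(P(\sigma)-P(\sigma^b)\big)+e_b,\qquad\nu_{b\sigma}\ge0,\quad\|e_b\|_1\le\gamma'. \tag{6}$$
Put $z_b=\sum_\sigma\nu_{b\sigma}$, $\omega_i=\|w_i^u\|_1$ and $\Omega_b=\sum_{l=0}^r\omega_{\pi_l(b)}$.

*Step 1: for most blocks, $z_b\in[z_-,z_+]$.* We first claim that
$$\Omega_b\le\|w[b]\|_1\le Kz_b+\gamma',\qquad z_b\le K(\Omega_b+\gamma'). \tag{7}$$
The first chain holds because $P(\Sigma)$ has $\ell_1$-diameter at most $K$.

For the last inequality, apply to (6) the linear functional with coefficients $(-2t(\sigma^b_l),1)$ on the $l$-th pair of $u$-coordinates, and zero elsewhere. Its coefficients are at most $K$ in absolute value. Its value on $P(\sigma)-P(\sigma^b)$ is $\sum_l(t(\sigma_l)-t(\sigma_l^b))^2\ge1$. This proves (7).

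By (7), $\|w[b]\|_1\le K^2\Omega_b+\frac12$. Summing over $b$ gives
$$m\le K^2(r+1)\sum_i\omega_i+\frac m2,$$
so $\sum_i\omega_i\ge4cm$.

Let $S=\{i:\omega_i\ge c\}$. Since $w\in\operatorname{span}X$, both columns of the matrix with rows $w_i^u$ lie in $\ker\Phi$. If $|S|\le\alpha m$, Fact 1 would give $cm\ge\sum_{i\notin S}\omega_i\ge2cm$. Hence $|S|>\alpha m$. By (5), all but $\varepsilon m$ blocks have $\Omega_b\ge c$.

Also $\sum_b\Omega_b\le(r+1)m$, so all but $\varepsilon m$ blocks have $\Omega_b\le(r+1)/\varepsilon$. Let $G$ be the set of blocks that satisfy both bounds. It depends only on $w$, and $|G|\ge(1-2\varepsilon)m$. By (7), $z_b\in[z_-,z_+]$ for $b\in G$.

*Step 2: for $b\in G$, the vector $w$ leaves at most two possibilities for $y_b$.* Write $z=z_b$, $\nu_\sigma=\nu_{b\sigma}$ and $\tau_0=\tau(\sigma^b)$. Then $\gamma'\le z\tau_0^2/4\le z\tau_0/4$.

Suppose first that $\sum_\sigma\nu_\sigma\tau(\sigma)^2>2z\tau_0^2$. Multiply the $j$-th of the last $k$ coordinates of (6) by $y_{b,j}$. This gives
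$$-y_{b,j}w^c_{b,j}\le z\tau_0^2-\sum_\sigma\nu_\sigma\tau(\sigma)^2+\gamma'<0.$$
Thus $y_b=\operatorname{sign}(w_b^c)$.

Suppose instead that $\sum_\sigma\nu_\sigma\tau(\sigma)^2\le2z\tau_0^2$. Every $\sigma\ne\sigma^b$ has $\tau(\sigma)\le\tau_0/R$ or $\tau(\sigma)\ge R\tau_0$. In both cases $\tau(\sigma)\le\tau_0/R+\tau(\sigma)^2/(R\tau_0)$. Therefore
$$\sum_\sigma\nu_\sigma\tau(\sigma)\le3z\tau_0/R\le z\tau_0/2.$$
The height coordinate of (6) now gives
$$w_b^\tau\in[z\tau_0/4,\ 2z\tau_0]\subseteq[z_-\tau_0/4,\ 2z_+\tau_0].$$
Since $R>8z_+/z_-$, the intervals on the right are disjoint for distinct heights. So $w_b^\tau$ determines $\sigma^b$, and hence $y_b$.

*Conclusion.* There are at most $2^m2^{2\varepsilon km}\le2^{3\varepsilon km}$ bad words. By (4), their fraction is at most $2^{-(1-9\varepsilon)km}\le2^{-(1-10\varepsilon)d}$. ∎

### A.2 The hard MDPs

We may assume $\varepsilon<1$. Apply Proposition 3.2 with $\varepsilon/2$, let $C$ be its constant, and put
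$$p_0=2^{-(1-\varepsilon/2)d},\qquad H_0=\lceil4C^2d^3\rceil+1.$$
Throughout, $d$ is sufficiently large. We construct MDPs with horizon $H_0$ and at most $Cd$ actions. Additional actions are duplicates, and additional stages have zero rewards and features.

**Transitions.** A state consists of a stage and a nonzero vector $w\in\operatorname{span}X$. The initial vector is $w_1=4\delta w^\circ$, and the state space contains only states reachable from it.

Put $\kappa(w)=\|w\|/(Cd)$. Call $a$ *admissible* at $w$ if $\langle g_a,w\rangle\ge\kappa(w)$. By Proposition 3.2, an admissible action exists. Each inadmissible action is treated as a copy of the first admissible one.

An admissible action leads to $w'=w-\kappa(w)g_a$. This vector is nonzero, and
$$\|w'\|^2\le\|w\|^2-\kappa(w)^2=\big(1-(Cd)^{-2}\big)\|w\|^2.$$
Consequently $\kappa(w)\le4\delta/\sqrt d\le\delta/4$ at every state. At stage $H_0$, every $x\in X$ satisfies
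$$|\langle w,x\rangle|\le4\delta C^2d\,e^{-2d}\le\delta2^{-d}. \tag{8}$$

**Rewards.** Fix a secret $x\in X\setminus\{0\}$. Before stage $H_0$, define the bonus
$$\beta_x(w)=\kappa(w)\min_{a\text{ admissible}}\ell_a(x).$$
At stage $H_0$, set $\beta_x=0$. At any given state, the bonus is nonzero for at most a $2p_0$ fraction of the secrets.

We define two MDPs, $M_x^v$ and $M_x^q$, with Bernoulli rewards. At stage $H_0$, both have mean reward $\frac12+\langle w,x\rangle$. At earlier stages the means are
$$M_x^v:\ \tfrac12-\kappa(w)\ell_a(0)+\beta_x(w),\qquad\qquad M_x^q:\ \tfrac12-\kappa(w)\ell_a(0)+\beta_x(w').$$
All these means lie in $[\frac14,\frac34]$.

**Realizability.** Let $W_h(w)=(H_0-h+1)/2+\langle w,x\rangle$. For $h<H_0$ and admissible $a$,
$$\tfrac12-\kappa(w)\ell_a(0)+W_{h+1}(w')=W_h(w)-\kappa(w)\ell_a(x). \tag{9}$$
The maximum of (9) over admissible actions is $W_h(w)-\beta_x(w)$. Backward induction now gives:

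- In $M_x^v$, the optimal value at stage $h$ is $W_h(w)$.
- In $M_x^q$, the optimal value is $W_h(w)-\beta_x(w)$. The optimal action value is (9) for $h<H_0$, and $W_{H_0}(w)$ at stage $H_0$.

So $v^\star$ in $M_x^v$, and $q^\star$ in $M_x^q$, have the form $c_0+\langle\tilde w,x\rangle$. Here $c_0\in[0,H_0/2]$ and $\tilde w$ do not depend on $x$, and $\|\tilde w\|\le\|w_1\|$. Take
$$\varphi=\Big(\frac{c_0}{H_0},\ \frac{\tilde w}{2\|w_1\|}\Big),\qquad\theta^\star=\big(H_0,\ 2\|w_1\|x\big).$$
Then $\|\varphi\|\le1$ and $\|\theta^\star\|\le H_0+8C^2d\le2H_0$. Within each family, the states, transitions and features are the same for all $x$.

### A.3 Final bound

Fix either family. Consider a sound planner with query cost $n$, or a correct learner that uses at most $n$ episodes. For a learner, run its output policy for one further episode. In both cases the experiment ends with one evaluated trajectory. It observes at most $n'=(n+1)H_0$ rewards from the first $H_0$ stages.

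Let $\mathbb P_x$ be the law of the experiment under secret $x$. Let $E_x$ be the event that $\beta_x$ is nonzero at some state of the evaluated trajectory.

Transitions are deterministic, so the mean rewards along any trajectory sum to at most $v^\star$. Outside $E_x$, they sum to at most $H_0/2+\delta$ by (8), while $v^\star=W_1(w_1)\ge H_0/2+4\delta$. A $\delta$-optimal policy therefore realizes $E_x$ with probability at least $2/3$. For both planners and learners, it follows that
$$\mathbb P_x(E_x)\ge\tfrac34\cdot\tfrac23=\tfrac12.$$

Let $\mathbb P_0$ be the law when all bonuses are removed and the mean at stage $H_0$ is $\frac12$. The same reward sequences have positive probability in all models, so the bound $n'$ still holds. Write $\operatorname{avg}$ for the average over secrets. Then $\operatorname{avg}\mathbb P_0(E_x)\le2H_0p_0$.

At each state-action pair, the squared difference between the reward means under $\mathbb P_x$ and $\mathbb P_0$ averages to at most $2p_0\delta^2$. This follows from the bound on bonuses before stage $H_0$, and from (8) at stage $H_0$. For Bernoulli means in $[\frac14,\frac34]$, relative entropy is at most six times the squared difference. The chain rule gives
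$$\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le12n'p_0\delta^2.$$
By the inequalities of Pinsker and Jensen,
$$\tfrac12\le2H_0p_0+\sqrt{6n'p_0\delta^2}.$$
For large $d$, the first term is at most $\frac14$, so $n'\ge1/(96p_0\delta^2)$. Since $H_0=O(d^3)$ and $\delta\le1$, we conclude that $n\ge2^{(1-\varepsilon)d}/\delta^2$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Proof of Lemma 4.1

Let $\mu$ be the uniform distribution on $\Theta$. Call $\Theta'\subseteq\Theta$ *large* if $\mu(\Theta')\ge1-p$, and put
$$D=\bigcap_{\Theta'\text{ large}}\big(\operatorname{conv}\Theta'+\rho\mathbb B\big).$$
It suffices to find a translate of $\lambda D$ with $\mu$-measure greater than $p$, because such a translate meets every large set. This claim is unchanged when $\Theta$ is translated.

The set $D$ has the following closure property:
$$\mu\{x:z\in\operatorname{conv}(\{x\}\cup D)\}>p\quad\Longrightarrow\quad z\in D. \tag{10}$$
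Indeed, every large $\Theta'$ contains such an $x$. The convex set $\operatorname{conv}\Theta'+\rho\mathbb B$ contains both $x$ and $D$, and hence $z$.

*Step 1: normalization.* Since $(d+1)p<1$, any $d+1$ large sets intersect. By Helly's theorem, the convex hulls of all large sets have a common point $z_0$. Hence $D$ is a convex body containing $z_0+\rho\mathbb B$.

Translate so that the centroid of $D$ is the origin. Then $\Theta\subset3B\mathbb B$. The classical Minkowski–Radon inclusion for a convex body with centroid zero gives $-D\subseteq dD$. Combining the ball $z_0+\rho\mathbb B$ with the point $-z_0/d\in D$ shows that $\frac{\rho}{d+1}\mathbb B\subseteq D$.

*Step 2: midpoints lie in $D$.* Let $X\sim\mu$, and let $Y$ be independent and uniform on $\lambda D$. For $j=0,\dots,J$, put
$$t_j=\Big(1+\frac1{d(d+1)}\Big)^j,\qquad E_j=\{X+t_jY\in(1+t_j)D\}.$$
By the choice of $J$, we have $t_J\ge3B(d+1)^2/\rho$. So $X\in\frac{t_J}{d+1}D=(1-\lambda)t_JD$, and $E_J$ always holds.

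Fix $j<J$, and write $t=t_{j+1}$ and $t'=t_j$. Let $F_t(z)=\mu(z-t\lambda D)$. The variable $Z=X+tY$ has density $F_t/\operatorname{vol}(t\lambda D)$. Since $t\ge1$ and $\lambda^{-d}\le e$,
$$\mathbb P\big(E_{j+1},\ F_t(Z)\le p\big)\le p\,\frac{\operatorname{vol}((1+t)D)}{\operatorname{vol}(t\lambda D)}\le e2^dp. \tag{11}$$

Suppose instead that $F_t(Z)>p$. For more than a $p$ fraction of the points $x'\in\Theta$, there is $y'\in\lambda D$ with $X+tY=x'+ty'$. For each of them, $-D\subseteq dD$ gives
$$X+t'Y-x'=ty'-(t-t')Y\in\lambda\big(t+d(t-t')\big)D=t'D.$$
Thus $(X+t'Y)/(1+t')\in\operatorname{conv}(\{x'\}\cup D)$ for all these $x'$. By (10), $E_j$ holds.

Therefore $\mathbb P(E_{j+1}\setminus E_j)\le e2^dp$ by (11). Summing over $j$ gives
$$\mathbb P(X+Y\in2D)=\mathbb P(E_0)\ge1-Je2^dp\ge\tfrac12. \tag{12}$$

*Step 3: from sums to differences.* Let $F(z)=\mu(z-\lambda D)$ and $G(\theta)=\mu(\theta+\lambda D)$. Both integrate to $\operatorname{vol}(\lambda D)$. If $X'$ is an independent copy of $X$, then
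$$\int F^2=\mathbb E\operatorname{vol}\big((X+\lambda D)\cap(X'+\lambda D)\big)=\mathbb E\operatorname{vol}\big((X-\lambda D)\cap(X'-\lambda D)\big)=\int G^2.$$
The middle equality holds because the reflection $z\mapsto X+X'-z$ exchanges the two intersections.

By (12), $\int_{2D}F\ge\frac12\operatorname{vol}(\lambda D)$. The Cauchy–Schwarz inequality now gives
$$\sup G\ge\frac{\int G^2}{\int G}=\frac{\int F^2}{\operatorname{vol}(\lambda D)}\ge\frac{\operatorname{vol}(\lambda D)}{4\operatorname{vol}(2D)}\ge\frac{2^{-d}}{4e}>p.\qquad∎$$

### B.2 The number of rounds

**Lemma B.1.** *Whatever data are observed, step 3(c) replaces $\Theta$ by a set $\Theta'$ with $|\Theta'|<(1-p)|\Theta|$.*

*Proof.* Since step 3(b) did not apply, $r=v-\bar R>\Delta/4$. Every survivor $x$ has $|f(x)-r|\le4\xi$. By convexity and $2H\rho=\xi$, we have $f\le r+5\xi$ on $\operatorname{conv}\Theta'+\rho\mathbb B$.

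Suppose that $|\Theta'|\ge(1-p)|\Theta|$. By Lemma 4.1, some survivor has the form $x=\theta+\lambda y$ with $y\in\operatorname{conv}\Theta'+\rho\mathbb B$. Then
$$r-4\xi\le f(x)\le f(\theta)+\lambda f(y)\le\lambda(r+5\xi).$$
This gives $r\le9(d+1)\xi=\Delta/4$, a contradiction. ∎

Write $\iota=\ln(2dBH/(\delta\zeta))$. In every epoch $\Delta>\delta$, so $J=O(d^2\iota)$ and the logarithm of the size of the net is $O(d\iota)$. By Lemma B.1, each guess takes $O(2^dd^3\iota^2)$ rounds. Each epoch therefore takes $O(2^dd^4\iota^2)$ rounds. There are $O(\iota)$ epochs, so the total number of rounds has a deterministic bound $T=O(2^dd^4\iota^3)$.

### B.3 Concentration bounds

Fix a memoryless policy $\pi$. Write $\Gamma_h=\mathrm{gap}(S_h,A_h)$ and $Z=\sum_h\Gamma_h$. Given the history through $(S_h,A_h)$, the conditional expectation of $\sum_{i\ge h}\Gamma_i$ is $v^\star(S_h)-q^\pi(S_h,A_h)\le V$. Summing over the last index and repeating gives
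$$\mathbb EZ^j\le j!\;\mathbb E\sum_{h_1\le\dots\le h_j}\Gamma_{h_1}\cdots\Gamma_{h_j}\le j!\,V^j\qquad(j\ge1).$$

By Bernstein's inequality, for $0<t\le V$, the mean of $n$ independent copies of $Z$ deviates from $\mathbb EZ$ by more than $t$ with probability at most $2e^{-c_1nt^2/V^2}$. Here $c_1>0$ is absolute. The same bound holds for the return, which lies in $[0,V]$.

For a large absolute constant $C_1$, set
$$n=\big\lceil C_1(V/\xi)^2\ln(4T/\zeta)\big\rceil.$$
Each round uses fresh episodes. By (1) and a union bound, with probability at least $1-\zeta$, every round satisfies
$$|\bar R-v^{\pi_\theta}|\le\xi/2,\qquad|\bar Z-(v^\star-v^{\pi_\theta})|\le\xi/2, \tag{13}$$
where $\bar Z$ is the average of $Z$ in that round.

### B.4 Final bound

Assume (13). We show that at the start of each epoch, and at termination,
$$u\le v^{\pi_{\theta^+}}\le v^\star\le u+\Delta. \tag{14}$$
This holds initially. Suppose it holds at the start of an epoch.

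If the epoch ends through step 3(b), the new policy has value at least $u+\Delta/2-\xi/2\ge u+\Delta/4$. The upper endpoint $u+\Delta$ is unchanged by the two updates, so (14) is preserved.

Otherwise every guess ends with an empty candidate set. We must show that $v^\star\le u+\frac34\Delta$. If not, some guess $v$ has $|v-v^\star|\le\xi$. Let $x^\star$ be a net point within distance $\rho$ of $\theta^\star$.

By (3), each summand of (2) evaluated at $\theta^\star$ is within $\delta/(36(d+1)H)$ of the corresponding gap. Hence $|f(\theta^\star)-\bar Z|\le\xi$. In each round for this guess,
$$|f(x^\star)+\bar R-v|\le|f(x^\star)-f(\theta^\star)|+|f(\theta^\star)-\bar Z|+|\bar Z+\bar R-v^\star|+|v^\star-v|\le4\xi.$$
So $x^\star$ is never discarded, a contradiction. This proves (14), and the output is $\delta$-optimal.

Finally, $n=O(d^3\iota V^2/\Delta^2)$, so an epoch uses $O(2^dd^7\iota^3V^2/\Delta^2)$ episodes. The values of $\Delta$ decrease geometrically and exceed $\delta$. Summing over epochs gives the stated bound. ∎

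**Remark B.2.** The proof also applies when the features are drawn afresh at each visit, from a state-dependent distribution supported on vectors of norm at most one. The same draw is used to choose the action and to form (2). Then $\pi_\theta$ is a randomized memoryless policy, and Sections B.2 and B.3 are unchanged. Condition (3) is used only at visited states. The failure probability therefore increases by at most the probability that some draw during the run violates (3).

## Appendix C. Proof of Theorem 4.3

Put $\eta'=\delta/(144(d+2)H)$, so that $\eta\le\eta'/2$. At each visit to a state $s$, query every action $a$ a total of $n_1$ times. From the responses $(R_l,S'_l)$, form
$$\hat\varphi(s,a)=\frac1{2n_1}\sum_{l=1}^{n_1}\big(R_l,\varphi(S_l')\big)\in\mathbb R^{d+1}.$$
These vectors have norm at most one. The parameter $\bar\theta=2(1,\theta^\star)$ has norm at most $3B$.

The inner product $\langle\hat\varphi(s,a),\bar\theta\rangle$ is an average of independent variables in $[-\eta,H+\eta]$. Their mean is within $\eta$ of $q^\star(s,a)$. By Hoeffding's inequality,
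$$\mathbb P\big(|\langle\hat\varphi(s,a),\bar\theta\rangle-q^\star(s,a)|>\eta'\big)\le2\exp\!\big(-n_1\eta'^2/(18H^2)\big).$$

On its first call, the planner runs DepthSearch on simulated episodes from the given initial state. It uses the features $\hat\varphi$, dimension $d+1$, norm bound $3B$, return bound $V=H$, accuracy $\delta/2$ and failure probability $\delta/(4H)$. Each simulated transition uses one further independent query. All queries are local. For these parameters, the tolerance in (3) is exactly $\eta'$.

Let $\iota'=\ln(2dABH/\delta)$. The run uses at most $N=O(2^dd^7\iota'^3H^2/\delta^2)$ episodes. Choose
$$n_1=\big\lceil18(H/\eta')^2\ln(8NH^2A/\delta)\big\rceil=O(d^3H^4\iota'/\delta^2).$$
With probability at least $1-\delta/(4H)$, all of the at most $NHA$ feature draws satisfy (3). By Theorem 4.2 and Remark B.2, the randomized policy $\pi_{\theta^+}$ is $(\delta/2)$-optimal with probability at least $1-\delta/(2H)$.

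The planner follows this policy in the real episode, drawing fresh features at each call. Its expected suboptimality is at most $\delta/2+H\cdot\delta/(2H)=\delta$. It makes at most
$$(N+1)H(An_1+1)=O\big(2^dAd^{10}H^7\iota'^4/\delta^4\big)$$
queries. ∎
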